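# Retraining after bilevel hyperparameter optimization for support vector classification: sharp guarantees and the effect of rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel methods for linear support vector classification (SVC) select the hyperparameter $C$ by minimizing the $T$-fold cross-validation error. They then multiply it by a factor $\rho$ and retrain on all $N$ points. We determine what the optimal value of the bilevel problem guarantees about the retrained classifier, with no assumption on the distribution. Let $m=N/T$ be the fold size. For $\rho=1$, the true error $R$ and the cross-validation error satisfy $R^m\le m\,\mathrm{CV}+o(1)$, uniformly in $C$, when $m$ and the dimension are fixed. This bound is sharp at every value of $R$, even at global minimizers. The worst-case asymptotic gap $R-\mathrm{CV}$ is therefore exactly $1-1/m$. For every $\rho\ne1$, including $T/(T-1)$ and $(T-1)/T$, the gap is $1$, already with three features. Hence leave-one-out without rescaling is the only version of the procedure whose worst-case gap vanishes. If $T=o(\sqrt N)$, there are even planar distributions for which the cross-validation error is close to $0$, while the retrained classifier has error close to $1$ for every $C$. The order $\sqrt N$ is optimal.

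## 1 Introduction

Choosing the regularization parameter of SVC by cross-validation is a bilevel optimization problem. The lower level trains one classifier for each fold, and the upper level counts the misclassified validation points. Kunapuli et al. [2] solve such problems as mathematical programs with equilibrium constraints. Li, Li and Zemkoho [1] study the $l_1$-loss model without bias term and solve it by a global relaxation method; see [3, 4] for later developments. The classifier delivered by the algorithm in [1] is not one of the lower-level solutions. It comes from a post-processing procedure, which multiplies the selected $C$ by $T/(T-1)$ and trains again on all the folds. The analysis in [1] does not cover this step.

In the statistical literature, retraining is usually avoided or controlled through stability. Blum et al. [5] analyze a randomly chosen fold classifier. Lecué and Mitchell [6] prove oracle inequalities for variants without retraining, and assume stability to treat the retrained estimator. Bousquet and Elisseeff [7] give stability bounds for SVC, which concern margin losses and need bounded data and a small $C$. Kearns and Ron [8] control leave-one-out by comparing it with the training error.

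On the negative side, Aghbalou et al. [9] show that cross-validation with a fixed number of folds can stay biased for uniformly stable learners. Nachum et al. [10] give minimax limits for its mean squared error. Loog et al. [11] show that additional data can increase the expected hinge loss, whereas Nakkiran et al. [12] show that optimal tuning removes such effects in isotropic ridge regression.

These works leave the following question open. *If the bilevel problem is solved to global optimality and its value is small, how large can the error of the delivered classifier be, and how does this depend on the number of folds and the rescaling factor?*

We answer it in four parts. Firstly, we prove that without rescaling the $m$-th power of the true error is at most $m$ times the cross-validation error, up to a vanishing term. For $m=1$ this is essentially the argument of [8]. Secondly, we show that this bound is sharp for every $m\geq 2$ and every error level. Thirdly, we show that any factor other than $1$, however close to $1$, destroys the guarantee completely, even for leave-one-out. Finally, we prove that $\sqrt N$ is the critical number of folds, below which retraining can fail for all values of $C$ at once. All the lower bounds concern the model of [1] itself, in a dimension independent of $N$.

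Section 2 describes the procedure and two properties of the lower-level problem. Section 3 contains the upper bounds. In Section 4, we prove the lower bounds and the main result. Section 5 gives an explicit example with three folds, and Section 6 concludes.

**Notations.** We write $a_+=\max(a,0)$. Data sets are lists, so repetitions count, and $|S|$ is the length of $S$. For a binary vector $\omega$, $\omega_{<i}$ consists of its first $i-1$ entries, and its *weight* is its number of ones. Addition modulo $2$ is denoted by $\oplus$.

## 2 Cross-validation and retraining for SVC

We first fix the setting and then record the two facts about SVC on which the analysis rests.

### 2.1 T-fold cross-validation and the post-processing procedure

A labelled point $(x,y)$ enters the model only through $z=yx\in\mathbb R^n$. Any distribution $P$ of $z$ arises from balanced classes, by taking an independent uniform label $y$ and $x=yz$. For a list $S$ and $C>0$, let

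$$
w(S,C)=\operatorname*{argmin}_{w\in\mathbb R^n}\ \frac12\|w\|_2^2+C\sum_{z\in S}(1-z^\top w)_+ . \tag{1}
$$

By the Karush–Kuhn–Tucker (KKT) conditions, $w=w(S,C)$ if and only if there are $\beta_i\in[0,1]$ with

$$
w=C\sum_i\beta_iz_i,\qquad \beta_i=1\ \text{ if } z_i^\top w<1,\qquad \beta_i=0\ \text{ if } z_i^\top w>1. \tag{2}
$$

The sample $\Omega$ consists of $N=Tm$ independent points with distribution $P$. It is split by position into $T\ge2$ folds $\Omega_t$ of size $m$. The training sets are $\overline\Omega_t=\Omega\setminus\Omega_t$. The cross-validation error and the true error are

$$
\mathrm{CV}(C)=\frac1N\sum_{t=1}^T\#\{z\in\Omega_t: z^\top w(\overline\Omega_t,C)<0\},\qquad R(w)=P(z^\top w<0).
$$

In both, a point on the separating hyperplane counts as correct, as in the upper-level problem of [1]. The value $C=0$ must then be excluded, since $w=0$ makes no errors. We fix a search range

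$$
\mathcal C=[C_-,C_+],\qquad 0<C_-\le\tfrac12,\quad 2\le C_+<\infty,
$$

for instance the range $[10^{-4},10^4]$ of the grid search in [1]. Theorems 1–3 do not depend on this range.

The procedure takes a global minimizer $\widehat C$ of $\mathrm{CV}$ over $\mathcal C$, with ties broken by any measurable rule, and returns $w(\Omega,\rho\widehat C)$. The factor $\rho>0$ may depend on $N$ and $T$. The choice in [1] is $\rho=T/(T-1)$, whereas $\rho=(T-1)/T$ preserves the product of $C$ and the training size.

### 2.2 Some properties of the lower-level problem

**Proposition 1.** *If $w(\Omega,C)$ misclassifies every point of $\Omega_t$, then $w(\overline\Omega_t,C)$ misclassifies at least one point of $\Omega_t$.*

**Proof.** Denote the two solutions by $w$ and $w^t$. Each is at least as good as the other in its own problem. Adding these two inequalities, as is standard in leave-one-out analysis, gives

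$$
\sum_{z\in\Omega_t}(1-z^\top w)_+\le\sum_{z\in\Omega_t}(1-z^\top w^t)_+ .
$$

The left-hand side exceeds $m$, so some term on the right exceeds $1$. ∎

Next, write $z_i=(p_i,q_i)$ and $w(S,C)=(u,v)$, where $q_i$ and $v$ are scalars. The *restricted problem* is (1) for the points $p_i$. Let $\bar u$ be its solution and $\mathcal B$ its set of multipliers in (2).

**Proposition 2.** *If $g=\sum_i\beta_iq_i$ is positive for all $\beta\in\mathcal B$, then $v>0$. If it is negative for all $\beta\in\mathcal B$, then $v<0$.*

**Proof.** For $\beta\in\mathcal B$, the vector $(0,-Cg)$ is a subgradient of the objective $F$ of (1) at $(\bar u,0)$. Thus $0\ge F(u,v)-F(\bar u,0)\ge-Cgv$. If $v=0$, then $u=\bar u$, and (2) provides a $\beta\in\mathcal B$ with $g=0$, contrary to the assumption. ∎

## 3 Guarantees without rescaling

We use the following form of the Vapnik–Chervonenkis (VC) inequality [14, Section 8.3]. For a class of sets of VC dimension at most $V\geq 1$ and $k$ independent observations, the expected supremum of the deviation between frequency and probability is at most an absolute constant times $\sqrt{V/k}$.

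Let $L_M(C)=\mathbb E\,R(w(S,C))$, where $S$ consists of $M$ independent points. Note that $\mathbb E\,\mathrm{CV}(C)=L_{N-m}(C)$.

**Theorem 1.** *There is an absolute constant $K$ such that, for every distribution on $\mathbb R^n$,*

$$
\mathbb E\sup_{C>0}\Big[R(w(\Omega,C))^m-m\,\mathrm{CV}(C)\Big]\le K\sqrt{\frac{n\log(2m)}{T}}, \tag{3}
$$

*and, for every fixed $C>0$,*

$$
L_N(C)\le \mathbb E\,\mathrm{CV}(C)+K\frac{\sqrt{nN}}{T}. \tag{4}
$$

**Proof.** Regard the folds as $T$ independent observations in $(\mathbb R^n)^m$. The set $H_w=\{z:z^\top w<0\}^m$ has probability $R(w)^m$. By Proposition 1, for $w=w(\Omega,C)$,

$$
m\,\mathrm{CV}(C)\ge \frac1T\,\#\{t:\Omega_t\in H_w\}.
$$

Homogeneous half-spaces have VC dimension $n$. If the sets $H_w$ shatter $V\ge n$ blocks, Sauer's lemma applied to the $Vm$ points of these blocks gives $2^V\le(eVm/n)^n$. Hence $V=O(n\log 2m)$, and (3) follows.

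Applying (3) to $M$ points with folds of size one gives $L_M(C)\le L_{M-1}(C)+O(\sqrt{n/M})$. Summing over $N-m<M\le N$, where $M\geq N/2$, proves (4). ∎

**Remark 1.** For $m=1$ and $\rho=1$, (3) yields the oracle inequality

$$
\mathbb E\,R(w(\Omega,\widehat C))\le\inf_{C\in\mathcal C}L_{N-1}(C)+K\sqrt{n/N}.
$$

## 4 The worst-case gap

We now show that Theorem 1 cannot be improved. Lemmas 1–3 describe the solution of (1) on three families of data. Each lemma gives one lower bound (Theorems 2–4), and Theorem 5 collects the results.

### 4.1 Three lemmas

In the first family, the sign of one coordinate is decided by the value of a prescribed Lipschitz function.

**Lemma 1.** *Let $\varphi:[0,1]\to\mathbb R$ be piecewise linear and $1$-Lipschitz. Let $0<\sigma\le\frac12$ and $1\le\Delta<a/2$. Suppose that the list $S$ in $\mathbb R^2$ consists of*

1. *points $(1+\tau_i)\,(1,\ \varphi'(\tau_i)-1)$ with distinct $\tau_i\in(0,1)$;*
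2. *positive multiples of $(-1,1)$ whose sum is $a\sigma(-1,1)$;*
3. *at most $N$ copies of $(0,1/N)$.*

*Suppose also that, for all $x\in[0,1]$,*

$$
\Big|\sum_{\tau_i\le x}(1+\tau_i)-ax\Big|\le\Delta,\qquad \Big|\sum_{\tau_i\le x}(1+\tau_i)\varphi'(\tau_i)-a\varphi(x)\Big|\le\Delta. \tag{5}
$$

*Then the last coordinate $v$ of $w(S,C)$ has the following properties.*

(a) *If $a\varphi(\sigma)<-3\Delta$, then $v<0$ for all $C>0$.*

(b) *If $a\varphi(\sigma)>4\Delta$, then $v>0$ for all $C\ge1/\Delta$.*

**Proof.** Let $\beta\in\mathcal B$. Summing over the points of the first kind, put

$$
X=\sum\beta_i(1+\tau_i),\qquad \Phi=\sum\beta_i(1+\tau_i)\varphi'(\tau_i).
$$

If $\bar u\le0$, all these $\beta_i$ equal $1$, and $\bar u/C\ge a-\Delta-a\sigma>0$, a contradiction. So $\bar u>0$, and the points of the other two kinds have multiplier $1$. Hence

$$
D:=\bar u/C=X-a\sigma>0 .
$$

If $\bar u>1$, then $X=0$, which is impossible. Thus $\bar u\le 1$ and $D\le1/C$.

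Let $x=\min(1,1/\bar u-1)$. Then $\beta_i=1$ for $\tau_i<x$ and $\beta_i=0$ for $\tau_i>x$. Therefore $X$ and $\Phi$ lie between the corresponding sums in (5) and their left limits at $x$. This gives $|X-ax|\le\Delta$ and $|\Phi-a\varphi(x)|\le\Delta$. It follows that $a|x-\sigma|\le D+\Delta$, and so $|\Phi-a\varphi(\sigma)|\le D+2\Delta$.

Now $g=\Phi-D+\kappa$, where $\kappa\in[0,1]$ comes from the points of the third kind. Consequently,

$$
a\varphi(\sigma)-2D-2\Delta\le g\le a\varphi(\sigma)+3\Delta .
$$

Both claims follow from Proposition 2. ∎

In the second family, one point is classified correctly only in a narrow window of values of $C$. For $\gamma,\delta,\eta\in(0,\frac12]$ and $\theta>0$, let

$$
\begin{gathered}
a_1=(1,0,-2),\qquad a_2=(0,1,1+\delta),\qquad a_3=\eta(1,0,-1),\\
a_4=(0,0,-2\theta/\gamma),\qquad a_5=(0,0,\theta).
\end{gathered} \tag{6}
$$

A list $S$ consisting of $k_j$ copies of each $a_j$ is called *regular* if $k_1\ge k_2\ge2$ and $k_4\ge\gamma|S|/2$.

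**Lemma 2.** *Let $S$ be regular, let $A=\eta Ck_3$, and let $v$ be the last coordinate of $w(S,C)$.*

(a) *If $|A-1|\ge\delta$, then $v<0$.*

(b) *If $|A-1|\le\delta/2$, $Ck_2\ge1$ and $4C\theta|S|<\gamma\delta$, then $v>0$.*

**Proof.** For $\beta\in\mathcal B$, let $\alpha_j$ be the sum of $C\beta_i$ over the copies of $a_j$, and put $B=\eta\alpha_3$. Then $\bar u=(\alpha_1+B,\alpha_2)$. Comparing $\bar u_2$ with $1$, and $\bar u_1$ with $1/\eta$ and $1$, we obtain from (2)

$$
\alpha_2=\min(Ck_2,1),\qquad B=\min(A,1/\eta),\qquad \alpha_1=\min\big(Ck_1,(1-B)_+\big).
$$

The copies of $a_4$ and $a_5$ have $\beta_i=1$. Hence

$$
Cg=-2\alpha_1+(1+\delta)\alpha_2-B-\kappa,\qquad \kappa=C\theta\Big(\frac{2k_4}{\gamma}-k_5\Big)\in\Big(0,\frac{2C\theta|S|}{\gamma}\Big].
$$

If $\alpha_1=Ck_1$, then $g<0$ because $k_1\ge k_2$. Otherwise,

$$
Cg\le-2(1-B)_++1+\delta-B-\kappa=\delta-|B-1|-\kappa. \tag{7}
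$$

In case (a), $|B-1|\ge\delta$, since $B=A$ or $B\ge2$. So $g<0$. In case (b), we have $\alpha_2=1$, $B=A$ and $\alpha_1=(1-B)_+$. Then (7) holds with equality and $\kappa<\delta/2$, so $g>0$. Proposition 2 completes the proof. ∎

The third family makes SVC evaluate a formula in $C$ and the multiplicities of the data points. A *program* has nodes $0,\dots,D$ with values $y_0=1,y_1,\dots,y_D$. Each node $i\ge1$ is of one of two kinds.

- A *gate* has a finite nonempty set $\mathcal L_i$ of linear forms in $y_0,\dots,y_{i-1}$. Its value is $y_i=\max\{0,\max_{\ell\in\mathcal L_i}\ell(y)\}$.
- A *counter* has value $y_i=Ck_i$, where the integer $k_i\ge 0$ is an input. It also has an *output* $o_i$, which is a linear form in $y_0,\dots,y_{i-1}$.

Using widely separated weights to make a lower-level problem compute sequentially is a known device. See Sugishita and Carvalho [13], who also encode many bits in a single upper-level variable, as we do in Theorem 4.

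**Lemma 3.** *Given a program and $N$, there are distinct vectors in $\mathbb R^{D+1}$, namely one vector $c_i$ for each counter and $1+\sum_i|\mathcal L_i|$ auxiliary vectors, with the following property. Let $S$ be a list of at most $N$ of these vectors that contains every auxiliary vector and $k_i$ copies of each $c_i$. Let $C\in\mathcal C$. If $|o_i(y)|\ge1$, then $c_i^\top w(S,C)$ is nonzero and has the sign of $o_i(y)$.*

**Proof.** Put $\theta=\sqrt{C_-/2}$ and $Q=C_+N+1$. For a small $\delta>0$, use the coordinates $w_i=\theta\delta^iY_i$. We specify each vector $z$ by the linear form $z^\top w$. The auxiliary vectors are

$$
Y_0\qquad\text{and}\qquad Y_0+Y_i-\ell(Y)\quad(i\text{ a gate},\ \ell\in\mathcal L_i),
$$

and $c_i^\top w=\theta^2\delta^{2i}(Y_i+Qo_i(Y))$. These forms are distinct.

Consider minimizing $\frac12\|w\|_2^2-C\sum_ik_ic_i^\top w$ subject to $z^\top w\ge1$ for all auxiliary $z$. This problem is strongly convex, and $Y=y$ is feasible. Let $Y$ be its solution. Write the multipliers as $\theta^2\nu_0$ and $\theta^2\delta^{2i}\nu_{i\ell}$, and put $\nu_i=\sum_\ell\nu_{i\ell}$. Dividing the $i$-th stationarity equation by $\theta^2\delta^{2i}$ gives

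$$
Y_i=Ck_i+e_i\ \text{ for counters},\qquad Y_i=\nu_i+e_i\ \text{ for the other nodes}.
$$

Here $e_i$ collects the terms of the nodes $j>i$, so $\|e\|_\infty=O(\delta^2(1+\|\nu\|_\infty))$. All implied constants depend only on the program, $N$ and $\mathcal C$. By complementarity,

$$
Y_0=\max(e_0,1),\qquad Y_i=\max\Big\{e_i,\ 1-Y_0+\max_{\ell\in\mathcal L_i}\ell(Y)\Big\}\ \text{ for gates}.
$$

Induction on $i$ gives $\|Y-y\|_\infty=O(\|e\|_\infty)$, and hence $\|\nu\|_\infty=O(1+\|e\|_\infty)$. For small $\delta$, we conclude that $e$, $Y-y$ and $\nu_0-1$ are $O(\delta^2)$, and that $\nu$ is bounded.

Thus, for small $\delta$, every multiplier is at most $C$, and $c_i^\top w<1$ for every counter. Set $\beta=1$ on all copies of the $c_i$. On one copy of each auxiliary vector, set $\beta$ equal to its multiplier divided by $C$, and set $\beta=0$ on the other copies. Then (2) holds, so $w=w(S,C)$.

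Finally, $0\le y_i\le Q-1$ for counters. If $|o_i(y)|\ge1$, then $y_i+Qo_i(y)$ has the sign of $o_i(y)$ and modulus at least $1$. The error $O(\delta^2)$ does not change this sign. ∎

### 4.2 Lower bounds

We begin with few folds. Here no choice of $C$ for retraining can succeed, even one made with knowledge of $P$. As in [11], the distribution has rare points far from the origin. We use them to make the solution detect the size of its training set.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. If $2\le T\le c\sqrt N$, there is a distribution on $\mathbb R^2$ for which, with probability at least $1-\varepsilon$,*

$$
\mathrm{CV}(C)\le\varepsilon\ \text{ for all } C\ge N^{-1/2},\qquad R(w(\Omega,C))\ge1-\varepsilon\ \text{ for all } C>0 .
$$

**Proof.** Let $\gamma=\varepsilon^2/4$. Choose $b$ with $e^{-b/2}\le\gamma/3$, and then an integer $J$ with $b^2/(2J)\le\gamma/3$. Take rationally independent $\lambda_1,\dots,\lambda_J>0$ with sum at most $\frac14$. Let $U$ be the set of their nonempty subset sums, and let $U'=\frac{T}{T-1}U$. Both sets lie in $(0,\frac12]$.

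For $s,s'\in U$, the number $T|s-\frac{T}{T-1}s'|$ is nonzero by rational independence. As $T\to\infty$, it tends to $s$ or to infinity. So there is $c_0\in(0,\min U]$, independent of $T$, with $\operatorname{dist}(U,U')\ge2c_0/T$. Put $h=c_0/T$ and

$$
\varphi(x)=(h-\operatorname{dist}(x,U'))_+-(h-\operatorname{dist}(x,U))_+ .
$$

This function is $1$-Lipschitz and vanishes at $0$. It equals $h$ on $U'$ and $-h$ on $U$.

The distribution $P$ has three parts:

- the points $(1+\tau)(1,\varphi'(\tau)-1)$, where $\tau\in(0,1)$ has density $\gamma/(1+\tau)$, of total mass $\gamma\ln2$;
- the points $\gamma N\lambda_j(-1,1)$, each of mass $b/(JN)$;
- the point $(0,1/N)$, with the remaining mass.

Since $N\ge4/c^2$, the last mass is at least $1-\gamma$ for small $c$. Put $\Delta=\gamma Nh/10$. For small $c$ we also have $\Delta\ge48\sqrt N/\gamma$.

Let $S$ consist of $M\in\{N,N-m\}$ independent points, and put $a=\gamma M$. Then $ah\ge5\Delta$ and $1\le\Delta<a/2$. The two sums in (5) have means $ax$ and $a\varphi(x)$, and their terms are bounded by $2$. By symmetrization and Doob's $L^2$ inequality, with the points ordered by $\tau$, each maximal deviation has expectation at most $8\sqrt M$. So (5) fails with probability at most $16\sqrt N/\Delta\le\gamma/3$.

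The list has no point of the second kind with probability at most $e^{-b/2}$. It contains one such point twice with probability at most $b^2/(2J)$. Otherwise, these points sum to $\gamma Ns(-1,1)$ for some $s\in U$. Hence, with probability at least $1-\gamma$, Lemma 1 applies with $\sigma=Ns/M$.

For $M=N$ we have $\sigma\in U$, so $(0,1/N)$ is misclassified for all $C>0$. For $M=N-m$ we have $\sigma\in U'$, so it is correctly classified for all $C\ge N^{-1/2}$. The latter gives $\mathbb E\sup_{C\ge N^{-1/2}}\mathrm{CV}(C)\le2\gamma$. By Markov's inequality, the total probability of failure is at most $\gamma+2\gamma/\varepsilon\le\varepsilon$. ∎

The next result covers many folds with rescaling, and large folds without it. It applies to every $C$ with a moderate cross-validation error, whether or not it is a minimizer.

**Theorem 3.** *For every $\varepsilon\in(0,\frac12)$ there is $K_\varepsilon$ with the following property. Suppose that*

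(i) *$\rho\ne1$ and $T\ge K_\varepsilon$, or*

(ii) *$\rho=1$ and $m\ge K_\varepsilon$.*

*Then there is a distribution on five points of $\mathbb R^3$ such that, with probability at least $1-\varepsilon$, some $C\in[\frac12,2]$ has $\mathrm{CV}(C)\le\varepsilon$, and every $C>0$ with $\mathrm{CV}(C)\le\frac12$ has $R(w(\Omega,\rho C))\ge1-\varepsilon$.*

**Proof.** Let $\gamma=\varepsilon/8$. Give the points $a_1,\dots,a_4$ in (6) the probabilities $2\gamma,\gamma,p,\gamma$, and give $a_5$ the rest. The numbers $p\le\gamma$ and $\delta$ are chosen below. Put

$$
\mu=p(N-m),\qquad \eta=1/\mu,\qquad \theta=\gamma\delta/(10N).
$$

In both cases $\mu\ge2$ when $K_\varepsilon$ is large. For regular lists and $C\in[\frac12,2]$, the last two conditions of Lemma 2(b) hold.

We call an event *likely* if its probability tends to $1$ as $K_\varepsilon\to\infty$, uniformly in $N$, $T$ and $\rho$. By Hoeffding's inequality and a union bound, it is likely that $\Omega$ and all the $\overline\Omega_t$ are regular, and that at most $6\gamma N$ sample points differ from $a_5$.

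Let $k$ and $j_t$ be the numbers of copies of $a_3$ in $\Omega$ and $\Omega_t$, and put $A_t=C(k-j_t)/\mu$. In each case we will define *good* folds, and it will be likely that at least $(1-2\gamma)T$ folds are good. Lemma 2 then gives three implications:

- If $C\in[\frac12,2]$ and $|A_t-1|\le\delta/2$ on all good folds, then $\mathrm{CV}(C)\le8\gamma=\varepsilon$.
- If $\mathrm{CV}(C)\le\frac12$, then $|A_t-1|<\delta$ on some good fold, since otherwise $\mathrm{CV}(C)\ge1-8\gamma$.
- If $|\rho Ck/\mu-1|\ge\delta$, then $R(w(\Omega,\rho C))\ge1-5\gamma$.

*Case (i).* Take $p=\gamma/m$, so that $\mu=\gamma(T-1)$. Take $\delta\in(0,\frac12]$ with $\frac{1+\delta}{1-\delta}\le\max(\rho,1/\rho)$. By Chebyshev's inequality, $\mu/2\le k\le2\mu$ is likely. A fold is good if $j_t=0$, so at most $k\le2\gamma T$ folds are not good.

On good folds $A_t=Ck/\mu$, which equals $1$ for $C=\mu/k\in[\frac12,2]$. If $\mathrm{CV}(C)\le\frac12$, then $Ck/\mu\in(1-\delta,1+\delta)$. By the choice of $\delta$, the number $\rho Ck/\mu$ lies outside this interval.

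*Case (ii).* Take $p=\gamma$ and $\delta=\frac1{8(T-1)}$, so that $\gamma m=8\delta\mu$. A fold is good if $|j_t-\gamma m|\le\gamma m/100$. Each fold fails to be good with probability at most $10^4/(\gamma m)$, so enough good folds are likely by Markov's inequality. It is also likely that $|k-\gamma m-\mu|\le\mu/100$.

For $C=\mu/(k-\gamma m)\in[\frac12,2]$, every good fold has $|A_t-1|\le8\delta/99$. On good folds we also have $j_t\ge7.92\,\delta\mu$ and $0<k-j_t\le1.02\,\mu$. If $\mathrm{CV}(C)\le\frac12$, some good fold therefore gives

$$
\frac{Ck}{\mu}=A_t\Big(1+\frac{j_t}{k-j_t}\Big)>(1-\delta)(1+7\delta)\ge1+\delta. \qquad ∎
$$

It remains to treat a fixed fold size without rescaling. Here the bound (3) is asymptotically attained.

**Theorem 4.** *Let $m\ge2$, $r\in(0,1)$ and $\varepsilon>0$. There is a dimension $n$ such that, for all large $N$ divisible by $m$, some finitely supported distribution on $\mathbb R^n$ has the following property. With probability at least $1-\varepsilon$, every minimizer $\widehat C$ of $\mathrm{CV}$ over $\mathcal C$ satisfies*

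$$
\mathrm{CV}(\widehat C)\le r^m/m+\varepsilon,\qquad R(w(\Omega,\widehat C))\ge r-\varepsilon .
$$

**Proof.** We use $J$ ordered types of points, with $J$ large and fixed. The hyperparameter encodes a guess of the parities of their counts. Each of roughly the last $rJ$ types is classified correctly only if this guess suggests that a few points of earlier types have been withheld. We will see that cross-validation favours a nearly true guess, under which the retrained classifier fails on almost all these types.

*Step 1: the distribution.* The program has a clock counter, with multiplicity $k_0$, and counters for the types $1,\dots,J$, with multiplicities $k_1,\dots,k_J$. Write $x_j=Ck_j$ for their values. The clock vector gets mass $N^{-9/10}$, and the auxiliary vectors share the mass $N^{-1/10}$ equally. Each type gets mass

$$
\pi=(1-N^{-1/10}-N^{-9/10})/J .
$$

There will be $O(N^{3/5})$ auxiliary vectors. By Chernoff bounds and a union bound, with probability tending to $1$, each of the lists $\Omega,\overline\Omega_1,\dots,\overline\Omega_T$ contains all of them and satisfies

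$$
1\le k_0\le2N^{1/10},\qquad |k_j-\pi N|\le N^{3/5}\quad(1\le j\le J). \tag{8}
$$

We work on this event.

*Step 2: the program.* Let $\psi$ and $\chi$ be continuous piecewise linear functions with $O(N^{3/5})$ pieces such that, for integers $k$ and $|x-k|\le\frac13$,

$$
\psi(x)=x/k\ \text{ if } 1\le k\le2N^{1/10},\qquad \chi(x)=k\bmod2\ \text{ if } |k-\pi N|\le N^{3/5}.
$$

Label the numbers $1+l/N^2$, $l=1,\dots,2^J$, as $C_\sigma$ with $\sigma\in\{0,1\}^J$. The open intervals $I_\sigma$ with centre $C_\sigma$ and radius $1/(2N^2)$ are disjoint. Put

$$
J_0=\lceil(1-r)J\rceil,\qquad \lambda=2-N^{1/5}\Big|\frac{x_1}{\pi N}-1\Big|,\qquad d_{i\sigma}=\sum_{1\le j<i}|\chi(x_j)-\sigma_j| .
$$

The clock and the types $i\le J_0$ have output $1$. A type $i>J_0$ has output

$$
o_i=\min\Big\{\lambda,\ \max_\sigma\min\big\{1-4N^2|\psi(x_0)-C_\sigma|,\ 2d_{i\sigma}-1,\ 2(m-d_{i\sigma})-1\big\}\Big\}.
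$$

These outputs can be computed by gates. A continuous piecewise linear function of one variable with $q$ pieces is an affine function plus a difference of two nonnegative convex functions with at most $q$ pieces each. It therefore costs two gates and at most $2q$ forms. A maximum or minimum of two forms costs one gate. Since $o_i$ involves only $x_0,\dots,x_{i-1}$, its gates can precede the counter of type $i$. The number of nodes, and hence $n$, can be taken independent of $N$, and there are $O(N^{3/5})$ forms.

*Step 3: the predictions.* Let $i>J_0$, and suppose that $o_i>-1$. Then $\lambda>-1$, and (8) gives $|C-1|=O(N^{-1/5})$. Thus $|x_0-k_0|\le\frac13$ for large $N$, and $\psi(x_0)=C$. It follows that $C\in I_\sigma$ and $0<d_{i\sigma}<m$ for some $\sigma$. For $C\in I_\sigma$ we have $|x_j-k_j|=O(1/N)$, so $\chi(x_j)=k_j\bmod2$.

Conversely, $o_i=1$ if $C=C_\sigma$ and $1\le d_{i\sigma}\le m-1$.

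By Lemma 3, the types $i\le J_0$ are always classified correctly. A type $i>J_0$ is classified correctly only if $C\in I_\sigma$ for some $\sigma$ and

$$
\big(\sigma\oplus(k_j\bmod 2)_{j=1}^J\big)_{<i}\ \text{ has weight in }\{1,\dots,m-1\}. \tag{9}
$$

For $C=C_\sigma$, condition (9) is also sufficient.

*Step 4: the cross-validation error.* Let $\sigma^*$ be the parity vector of the type counts in $\Omega$. For $\omega\in\{0,1\}^J$, flip $m-1$ independent uniformly chosen positions of $\omega$ in succession. Let $f_i(\omega)$ be the probability that the first $i-1$ entries then have weight outside $\{1,\dots,m-1\}$, and put $f(\omega)=\frac1J\sum_{i>J_0}f_i(\omega)$.

Removing a fold flips one parity for each of its points of a type in $\{1,\dots,J\}$. A validation point of type $i$ does not affect the first $i-1$ parities. By the law of large numbers, each pattern in $\{1,\dots,J\}^m$ occurs in a fraction $J^{-m}+o(1)$ of the folds, with probability tending to $1$. Therefore, simultaneously for all $\sigma$,

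$$
\mathrm{CV}(C_{\sigma^*})\le f(0)+o(1),\qquad \mathrm{CV}(C)\ge f(\sigma\oplus\sigma^*)-o(1)\ \text{ on } I_\sigma. \tag{10}
$$

Let $s_i=(J-i+1)/J$. From now on, implied constants depend only on $m$ and $r$. The flipped positions are distinct except with probability $O(1/J)$. So if $\omega_{<i}=0$, then $f_i(\omega)=f_i(0)=s_i^{m-1}+O(1/J)$. In particular,

$$
f(0)=r^m/m+O(1/J). \tag{11}
$$

If $\omega_{<i}\ne0$, then $f_i(\omega)\ge(1-s_i)^{m-1}-O(1/J)$. Indeed, $f_i(\omega)=1$ when $\omega_{<i}$ has weight at least $2m-1$. Otherwise, the weight reaches at least $m$ whenever the flipped positions are distinct, smaller than $i$, and outside the support of $\omega_{<i}$.

Let $\xi J$ be the number of types $i>J_0$ with $\omega_{<i}\ne0$. These are the last $\xi J$ types, and $\xi\le r$. Hence

$$
\begin{aligned}
f(\omega)-f(0)&\ge\int_0^\xi\big((1-s)^{m-1}-s^{m-1}\big)\,ds-O(1/J)\\
&=\frac{1-(1-\xi)^m-\xi^m}{m}-O(1/J)\ \ge\ \frac{2(1-r)\xi}{m}-O(1/J).
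\end{aligned} \tag{12}
$$

*Step 5: the minimizers.* By (10) and (11), $\mathrm{CV}(\widehat C)\le r^m/m+O(1/J)+o(1)$. If $\widehat C$ lies in no $I_\sigma$, the retrained classifier misclassifies all types $i>J_0$.

If $\widehat C\in I_\sigma$, put $\omega=\sigma\oplus\sigma^*$. Minimality and (10) give $f(\omega)\le f(0)+o(1)$, so $\xi=O(1/J)+o(1)$ by (12). By (9), the retrained classifier misclassifies every type $i>J_0$ with $\omega_{<i}=0$.

In both cases $R(w(\Omega,\widehat C))\ge r-O(1/J)-o(1)$. Choosing first $J$ and then $N$ large proves the theorem. ∎

### 4.3 The main result

Let $N\to\infty$ along a sequence, with fold sizes $m_N$, numbers of folds $T_N=N/m_N\ge2$ and factors $\rho_N>0$. Define the worst-case gap of the procedure and the worst-case bias at a fixed hyperparameter by

$$
G_n(N)=\sup_P\mathbb E\big[R(w(\Omega,\rho_N\widehat C))-\mathrm{CV}(\widehat C)\big],\qquad B_n(N)=\sup_{P,\,C>0}\big[L_N(C)-\mathbb E\,\mathrm{CV}(C)\big].
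$$

Here $P$ ranges over all distributions on $\mathbb R^n$. A point mass shows that both quantities are nonnegative.

**Theorem 5.**

(a) *If $\rho_N=1$ and $m_N=m$ is fixed, then*

$$
\sup_n\liminf_{N\to\infty}G_n(N)=\sup_n\limsup_{N\to\infty}G_n(N)=1-\frac1m .
$$

(b) *If $\rho_N\ne1$ for all $N$, or if $m_N\to\infty$, then $G_n(N)\to1$ for every $n\ge3$.*

(c) *$G_n(N)\to0$ for every $n$ if and only if $m_N=1$ and $\rho_N=1$ for all large $N$.*

(d) *For every $n\ge2$, $B_n(N)\to0$ if $T_N/\sqrt N\to\infty$, and $B_n(N)\to1$ if $T_N/\sqrt N\to0$.*

**Proof.** (a) The function $s-s^m/m$ is at most $1-1/m$ on $[0,1]$. Hence

$$
R-\mathrm{CV}\le1-\frac1m+\frac{R^m-m\,\mathrm{CV}}{m},
$$

and (3) gives the upper bound. For $m\ge2$, Theorem 4 with $r\to1$ and $\varepsilon\to0$ gives the lower bound.

(b) Fix $\varepsilon\in(0,\frac12)$. For large $N$, either Theorem 3 applies, or $T_N<K_\varepsilon\le c\sqrt N$ and Theorem 2 applies. Append zero coordinates to reach dimension $n$. In both cases the gap is at least $1-2\varepsilon$ with probability at least $1-\varepsilon$.

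(c) Sufficiency is (a) with $m=1$. If the condition fails, there is a subsequence on which $\rho_N\ne1$, or $m_N\to\infty$, or $\rho_N=1$ and $m_N\ge2$ is constant. Apply (b) or (a) to it.

(d) The first claim follows from (4), and the second from Theorem 2 with $C=1$. ∎

## 5 An example with three folds

The distributions of Section 4 depend on $N$. For the setting $T=3$, $\rho=3/2$ used in [1], a single distribution suffices when $C$ ranges over all positive numbers. In (6), take

$$
\gamma=0.002,\qquad \delta=0.1,\qquad \eta=0.5,\qquad \theta=\gamma^2/100,
$$

with probabilities $0.004,\ 0.002,\ 0.002,\ 0.002$ and $0.99$. The following statements hold with probability tending to $1$.

All four lists $\Omega,\overline\Omega_1,\overline\Omega_2,\overline\Omega_3$ are regular. For $C^*=3/(\gamma N)$, each training set has $A\to1$, $C^*k_2\to2$ and $4C^*\theta|S|=0.08\gamma<\gamma\delta$. By Lemma 2(b), the optimal value of the bilevel problem is at most $0.01+o(1)$.

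Any $C$ with $\mathrm{CV}(C)\le\frac12$ has $A>0.9$ on some training set. Retraining multiplies $A$ by $\frac32\rho+o(1)$, which takes it above $1.1$. By Lemma 2(a), the delivered classifier has true error at least $0.99$.

In this example, retraining with $\frac23C^*$ gives true error at most $0.01$. Theorem 2 shows that this remedy does not work for all distributions.

## 6 Conclusion

We have determined how far the optimal value of the bilevel cross-validation problem for linear SVC can underestimate the error of the retrained classifier. Without rescaling, the sharp asymptotic relation is $R^m\le m\,\mathrm{CV}$, and the worst-case gap is $1-1/m$. With any rescaling, the gap is $1$. With $o(\sqrt N)$ folds, every value of $C$ can fail after retraining.

These are worst-case results, and the constructions use points of very different norms. The dimension in Theorem 4 grows with the required accuracy. The exact gap in each given dimension for fixed $m\ge2$ and $\rho=1$ remains open, as does the best dependence on $n$ in (4).
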